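# Solving the simple assembly line balancing problem type E within a factor smaller than two

Claude

*Autonomous unpublished manuscript*

**Abstract**

The simple assembly line balancing problem type E (SALBP-E) asks for the least product of the number of workstations and the cycle time. We give two polynomial-time procedures that improve on the classical worst-case factor 2, for arbitrary task times and precedence relations. When the number of workstations lies in an interval $[m_{min},m_{max}]$ and the cycle time is free, we determine the worst-case ratio between the optimum and the standard lower bound. It falls from 2 to $1.5186\ldots$ as $m_{max}/m_{min}$ grows, and a simple procedure guarantees it. When the cycle time is bounded from above and the number of workstations only from below, we obtain the factor $1.898$, with a running time of theoretical interest only. The same factor holds for minimising the number of workstations (SALBP-1). We also prove inapproximability bounds under two complexity hypotheses.

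*MSC:* 90C27, 68W25.

*Keywords:* Assembly line balancing, SALBP, approximation algorithms.

## 1. Introduction

In the simple assembly line balancing problem (SALBP), tasks with known times are distributed among the workstations of a serial line, and no task may be placed later than one of its successors (Baybars, 1986). SALBP-1 minimises the number $m$ of workstations for a given cycle time $ct$, and SALBP-2 minimises $ct$ for a given $m$. SALBP-E minimises the line capacity $Z=m\cdot ct$ or, equivalently, maximises the efficiency $t_{sum}/Z$, where $t_{sum}$ is the total task time.

Some side constraint is needed to exclude the line with one workstation. We consider two versions:

- the *range version*, in which $m_{min}\le m\le m_{max}$;
- the *rate version*, in which $m\ge m_{min}$ and $ct\le ct_{max}$.

If both $m$ and $ct$ are bounded from above, feasibility is already NP-hard.

Exact methods for SALBP-E are given by Plans and Corominas (1999), Wei and Chao (2011) and Esmaeilbeigi et al. (2015). Our starting point is the work of Corominas, García-Villoria and Pastor (2016) on the range version. They bound $Z$ from both sides, and they improve Wei and Chao's procedure, which solves one SALBP-2 for each $m$. Their bounds may differ by a factor 2 however wide the range is, and their time-limited heuristics are evaluated experimentally.

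Worst-case analysis has concentrated on SALBP-1. Greedy rules have ratio at most 2 (Wee and Magazine, 1982), and an asymptotic ratio below $3/2$ is impossible unless P = NP (Queyranne, 1985). We know of no earlier polynomial-time procedure with a constant ratio below 2 on general instances of SALBP-1 or of either version of SALBP-E.

The purpose of this paper is to provide such procedures. Let $\pi_1=1$, $\pi_{i+1}=\pi_i(\pi_i+1)$ and $h_\infty=\sum_i1/\pi_i=1.6910\ldots$ The results are the following.

- For the range version, Theorem 1 gives the sharp gap between the optimum and the standard lower bound as a function of $m_{max}/m_{min}$.
- For the rate version and for SALBP-1, Theorem 2, our main result, gives the ratio $(4+h_\infty)/3+\varepsilon$, where $(4+h_\infty)/3=1.8970\ldots$
- Theorem 3 is conditional. Under the Small Set Expansion Hypothesis, 2 is optimal when $m_{min}=m_{max}$. Under a hypothesis of Bazzi and Norouzi-Fard (2015), Queyranne's $3/2$ rises to $h_\infty$.

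The proof of Theorem 2 uses several known ideas. These are dynamic programming over sets of unassigned tasks (Held et al., 1963), the distinction between many and few available tasks (Graham, 1966), the separate treatment of long tasks (Hochbaum and Shmoys, 1987), and harmonic weights (Lee and Lee, 1985). For moldable jobs, Jansen and Ohnesorge (2026) also keep a dynamic program polynomial by scheduling the wide parts of the order greedily. What we add is a way of recovering a balance without enlarging the cycle time (Lemma 1), and a regrouping of the optimal line that pays for the greedy steps (Lemma 3).

Section 2 gives the terminology and the bound for the range version. Section 3 describes the procedure for the rate version. Section 4 analyses it and proves the inapproximability results, and Section 5 concludes.

## 2. Terminology, lower and upper bounds

An instance has a partially ordered set $V$ of $n$ tasks with positive rational times $t_i$, the largest being $t_{max}$. The *load* of a set $S$ of tasks is $t(S)=\sum_{i\in S}t_i$. A *balance* of a set of tasks is a partition into workstations $S_1,\ldots,S_m$ in which no task lies after one of its successors. Its cycle time is the largest load. Workstations may be empty, as in the model of Corominas et al. (2016). The optimal line capacity is $Z^*$.

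For the range version, those authors use integer times and the bounds

$$LB^Z=\min_m m\max\left(t_{max},\lceil t_{sum}/m\rceil\right),\qquad UB^Z=\min_m m\max\left(t_{max},2\lfloor t_{sum}/m\rfloor\right).$$

The upper bound should be read without the rounding. For the chain with times $1,2,1,2,1,2$ and $m=5$, it would allow cycle time 2, which needs six workstations.

Define

$$B=\max(t_{sum},\,m_{min}t_{max})\le LB^Z\le Z^*,\qquad \varphi(r)=1-\frac r2+\ln r .$$

The function $\varphi$ is positive and increasing on $[1,2]$. Let $r_0=1.5186\ldots$ be the root of $r\varphi(r)=1$ in this interval.

The *Cutting Procedure* (CP) fixes any topological order of the tasks. For each admissible $m\le\max(n,m_{min})$, it cuts this order into at most $m$ segments so as to minimise the largest load. This is a standard polynomial-time computation (see Klein, 1963, for balancing with a fixed order). CP returns the line of least capacity.

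**Theorem 1.** *In the range version, let $r=\min(m_{max}/m_{min},r_0)$. Then CP returns a line with*

$$Z\le B/\varphi(r).$$

*The constant is sharp. For every $r\in[1,r_0]$ there are instances with $m_{min}\to\infty$, $m_{max}=\lfloor r\,m_{min}\rfloor$ and $Z^*/LB^Z\to1/\varphi(r)$. For $r=r_0$, any larger $m_{max}$ may be used.*

In particular, if $t_{max}\le t_{sum}/m_{min}$, the guaranteed efficiency is $\varphi(r)$ instead of $1/2$. Table 1 gives some values.

**Table 1:** *Guarantees of CP.*

| $m_{max}/m_{min}$ | 1 | 1.1 | 1.25 | 1.5 | $\ge r_0$ |
|---|---|---|---|---|---|
| Bound on $Z/LB^Z$ | 2 | 1.834 | 1.672 | 1.526 | 1.519 |

*Proof.* Write $m=m_{min}$, $M=\lfloor rm\rfloor$, $\lambda=1/\varphi(r)\in[r,2]$ and $A=\sum_{j=m+1}^M1/j$. Scale the times so that $B=m$. Then $t_{max}\le1$ and $t_{sum}\le m$. For $c\ge1$, let $N(c)$ be the least number of segments of load at most $c$ into which the order can be cut.

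Suppose that CP returns $Z>\lambda m$. For $m\le j\le M$ we have $\lambda m/j\ge1$, and necessarily $N(\lambda m/j)\ge j+1$. Since $N$ is non-increasing,

$$\int_1^\lambda N(c)\,dc\ \ge\ (m+1)(\lambda-1)+\sum_{j=m+1}^M\left(\frac{\lambda m}{j}-1\right).\tag{1}$$

Take a cut into $N_1=N(1)\ge M+1$ segments of load at most 1, and put $p=\lfloor N_1/2\rfloor\ge M/2$. Any two neighbouring segments have total load above 1. Hence $p<t_{sum}\le m$, and so $\lceil N_1/2\rceil\le m$.

If $N_1$ is odd, set aside the heaviest segment in an odd position and call its load $y$. If $N_1$ is even, put $y=0$. The other segments form $p$ pairs of neighbours. Let $P(c)$ count the pairs of load above $c$. Merging each of the other pairs gives

$$N(c)\le\lceil N_1/2\rceil+P(c).$$

As $N(\lambda)>m$, some pair has load above $\lambda$. Both its members have load above $\lambda-1$, so $y>\lambda-1$ when $N_1$ is odd. For either parity,

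$$t_{sum}>y+p+\int_1^\lambda P(c)\,dc\ \ge\ p(2-\lambda)+\int_1^\lambda N(c)\,dc .$$

With (1) and $p\ge M/2$, this becomes

$$t_{sum}>\lambda\left(m+1-M/2+mA\right)-1.\tag{2}$$

Let $\theta=rm-M\in[0,1)$. Apply the trapezoidal rule to the convex function $1/x$, with nodes $m,m+1,\ldots,M,rm$. Using $m/M\ge1/r$, we get

$$m\ln r\le mA+\frac12-\frac{(1-\theta)m}{2M}+\frac{\theta}{2r}\le mA+\frac12-\frac{1-2\theta}{2r}.$$

The bracket in (2) is therefore at least

$$m\varphi(r)+\frac{1+\theta}{2}+\frac{1-2\theta}{2r}\ \ge\ m\varphi(r)+1-\frac1{2r}\ \ge\ (m+1)\varphi(r).$$

The first inequality holds because $r\le2$, and the second because $\ln r\le(r-1/r)/2$ for $r\ge1$. Now (2) gives $t_{sum}>m$, a contradiction.

For sharpness, keep the definitions of $M$, $\lambda$ and $A$, and put $z=\lceil\lambda m\rceil\le2m$ and $p=\lceil M/2\rceil$. Let $s_1,\ldots,s_p$ consist of the numbers $z/j$ for $m<j\le M$, together with $p-M+m$ copies of $z/m$. Consider the chain with times

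$$1,\ s_1-1,\ 1,\ s_2-1,\ \ldots,\ 1,\ s_p-1,\ 1,$$

omitting zeros. It has $t_{max}=1$ and $t_{sum}=1+zA+z(p-M+m)/m=m+O(1)$.

Suppose that $m\le j\le M$ and $ct<z/j$. The unit tasks occupy different workstations, and each task of time $s_i-1$ with $s_i\ge z/j$ is alone in its workstation. This takes at least

$$(p+1)+(j-m)+(p-M+m)>j$$

workstations. Thus a line with $j$ workstations has capacity at least $z$. If $r=r_0$, then $\lambda=r$, and a line with $j>M$ workstations has capacity at least $j>\lambda m$.

Hence $Z^*\ge\lambda m$, while $B=m+O(1)$. Finally, scale the times to integers whose sum is divisible by $m$. Then $LB^Z=B$. ∎

## 3. A procedure for a bounded cycle time

CP relies on the freedom to raise the cycle time. The next result does not need it.

**Theorem 2.** *For every fixed $\varepsilon>0$, SALBP-1 and the rate version of SALBP-E have deterministic polynomial-time procedures that return, on every feasible instance, a solution of value at most $(4+h_\infty)/3+\varepsilon$ times the optimum.*

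We work with SALBP-1, scaled to cycle time 1, and return to SALBP-E at the end of Section 4.2. Until then, all balances have cycle time at most 1.

Let $k\ge28$ be an integer and $\delta=1/k$. A task is *long* if $t_i>\delta$, and *short* otherwise. A long task has *class* $j$ if $1/(j+1)<t_i\le1/j$, where $1\le j<k$, and its *weight* is then $w_i=1/j$. A short task has weight $w_i=t_i/(1-\delta)$. We write $w(S)=\sum_{i\in S}w_i$.

Lee and Lee (1985) proved that, for every $H>h_\infty$ and all sufficiently large $k$,

$$t(S)\le1\ \Longrightarrow\ w(S)\le H.\tag{3}$$

Fix such $H$ and $k$, with $H\le1.7$.

### 3.1. Assignment Rule (AR)

Let $S_1,\ldots,S_M$ be a balance of a set $J$, with idle times $\sigma_j=1-t(S_j)$. Let $\tau_j\in[0,\delta]$ be *thresholds* such that every short task of $S_j$ has time at most $\tau_j$.

Workstation $j$ is *loose* if $\sigma_j\ge6\delta$, and *tight* otherwise. It is *safe* if $\sigma_j\ge\tau_j$. The balance is *regular* if each maximal run of consecutive tight workstations consists of

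- one workstation, or
- two workstations, at least one of them safe, or
- three workstations, the first and the last safe.

AR receives $J$, $M$, the thresholds and the workstation of each long task. It first computes an earliest workstation $E_i$ and a latest workstation $L_i$ for each $i\in J$. For a long task, both equal the given workstation. For a short task:

- $E_i$ is the least $j$ with $\tau_j\ge t_i$ and $j\ge E_g$ for all predecessors $g\in J$ of $i$;
- $L_i$ is the greatest $j\le M$ with $\tau_j\ge t_i$ and $j\le L_g$ for all successors $g\in J$ of $i$.

AR lists the tasks by non-decreasing $L_i$, breaking ties by a topological order. For $j=1,\ldots,M$, it adds to workstation $j$, in list order, the unassigned tasks with $E_i\le j$. If one of them does not fit, the workstation is closed at once. We call that task the *blocking task* $b_j$.

**Lemma 1.** *If its input comes from a regular balance of $J$ with $M$ workstations, AR returns a balance of $J$ with $M$ workstations.*

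*Proof.* Let $s(i)$ be the workstation of $i$ in the regular balance. Induction along the order, in each direction, shows that $E_i$ and $L_i$ exist and that $E_i\le s(i)\le L_i$. It follows that $E_g\le E_i$ and $L_g\le L_i$ whenever $g$ precedes $i$. So AR respects the precedence relations, and it remains to show that it assigns every task.

Otherwise, let $d$ be the first workstation after which a task with $L_i\le d$ is still unassigned. Call a workstation *critical* if it has a blocking task whose latest workstation is at most $d$. Workstation $d$ is critical. Let $a,\ldots,d$ be the longest run of critical workstations ending at $d$.

Consider a task $i$ that is assigned to one of these workstations or blocks one of them. The list order gives $L_i\le d$. Also $E_i\ge a$, since otherwise workstation $a-1$ would be critical. Thus $i\in S_a\cup\dots\cup S_d$.

For $a\le j\le d$, AR gives workstation $j$ a load above $1-t_{b_j}$, and $b_d$ is not placed in any of these workstations. Comparing total loads yields

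$$\sum_{j=a}^d\sigma_j<\sum_{j=a}^{d-1}t_{b_j}.\tag{4}$$

In particular, $a<d$. For $a\le j<d$, the choice of $d$ gives $E_{b_j}\le j<L_{b_j}$, so $b_j$ is short. Moreover $E_{b_a}=a$ and $L_{b_{d-1}}=d$, so

$$t_{b_a}\le\tau_a,\qquad t_{b_{d-1}}\le\tau_d.\tag{5}$$

Suppose that $q\ge1$ of $S_a,\ldots,S_d$ are loose. Regularity gives $d-a\le4q+2\le6q$. The right side of (4) is then at most $6q\delta$, and the left side is at least $6q\delta$, which is impossible.

Hence all of them are tight, and there are two or three. If there are two, one is safe, and (5) gives $t_{b_a}\le\sigma_a+\sigma_d$. If there are three, both ends are safe, and (5) gives $t_{b_a}+t_{b_{d-1}}\le\sigma_a+\sigma_d$. Both cases contradict (4). ∎

### 3.2. Batching Rule (BR)

For $U\subseteq V$, let $\mathrm{core}(U)$ consist of the long tasks of $U$ and all their successors. Let $\mathrm{front}(U)$ be the set of long tasks of $U$ that have no long predecessor in $U$. Predecessors and successors need not be immediate. If $U=\mathrm{core}(U)$, then the front determines $U$, and its tasks have no predecessor in $U$.

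BR receives a set $U=\mathrm{core}(U)$ of unassigned tasks. While $F=\mathrm{front}(U)$ has more than $k^3$ tasks, it performs these steps:

1. Assign the tasks of $F$ of class $j$ to new workstations, $j$ at a time, for each class $j$.
2. Put $U'=\mathrm{core}(U\setminus F)$. The tasks of $U\setminus(F\cup U')$ are short. Assign them in topological order to further workstations, opening a new one whenever the next task does not fit.
3. Replace $U$ by $U'$.

**Lemma 2.** *BR respects the precedence relations. If it assigns a set $D$, it uses at most $(1+\delta)w(D)$ workstations.*

*Proof.* The tasks of $F$ have no unassigned predecessor, and $U'$ is closed under successors. This proves the first claim.

In one iteration, every workstation has weight at least 1, except possibly one for each class and the last one of step 2. There are at most $k$ exceptions. Since $w(F)>k^3\delta=k^2$, we have $k\le\delta w(F)$. ∎

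### 3.3. Shortest Path Procedure (SPP)

A *state* is either $V$ or a set $U=\mathrm{core}(U)$ whose front has at most $k^3$ tasks. The empty set is a state, and there are $n^{O(k^3)}$ states. Figure 1 describes the procedure.

> **For** each non-empty state $U$ and each choice of
> - a number $M\le n+3k$,
> - a set $X\subseteq U$ of at most $3k^2$ long tasks, with a workstation in $\{1,\ldots,M\}$ for each,
> - thresholds $\tau_j\in\{0\}\cup\{t_i:t_i\le\delta\}$ for $j\le3k$, with $\tau_j=\delta$ for $j>3k$,
>
> **do:**
> 1. Put $U'=\mathrm{core}(U\setminus X)$ and $J=U\setminus U'$. Discard the choice if $X\not\subseteq J$.
> 2. Apply AR to $J$. Discard the choice unless a balance of $J$ results.
> 3. Apply BR to $U'$, reaching a state $U''$.
> 4. Add an arc from $U$ to $U''$ whose length is the number of workstations used in steps 2 and 3.
>
> **Return** the workstations along a shortest path from $V$ to $\emptyset$.

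**Figure 1:** *Pseudocode of SPP.*

Every state is closed under successors, so every path from $V$ to $\emptyset$ gives a balance of $V$. There are $n^{O(k^2)}$ choices for each state. SPP therefore runs in polynomial time for fixed $k$.

## 4. Performance analysis

Section 4.1 builds regular balances from an optimal line. Section 4.2 joins them into a short path of SPP, and Section 4.3 gives the inapproximability results.

### 4.1. Regrouping an optimal line

Put

$$\rho=\frac{4+H}{3},\qquad \eta=\rho-H,\qquad \kappa=\frac{1-\eta}{H}.$$

Since $1.69<H\le1.7$, we have $\eta\ge0.2$, $0.46\le\kappa\le0.48$ and $1.1\le3-\rho\le1.11$. We also have

$$\eta+\kappa H=1,\qquad \eta+(1-\kappa)H=3-\rho.\tag{6}$$

Let $O_1,\ldots,O_{m^*}$ be an optimal balance and let $U$ be a state. The *pieces* are the possibly empty sets $R_j=O_j\cap U$. Define

$$\ell_j=t(R_j),\qquad e_j=w(O_j\setminus U),\qquad u_j=H-e_j\in[0,H].$$

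We allow a budget $\rho$ for each optimal workstation. Of this, $e_j$ pays for its tasks that are already assigned, and $\rho-e_j=\eta+u_j$ is left for $R_j$. The following inequalities hold:

$$u_j\ge\ell_j,\tag{7}$$

$$u_j\ge H-2(1-\ell_j),\tag{8}$$

$$u_j\ge H-\tfrac74+\tfrac32\ell_j,\tag{9}$$

$$u_j+u_l\ge H\quad\text{if } j\ne l \text{ and } \ell_j+\ell_l\ge1.\tag{10}$$

Indeed, (7) follows from (3) and $w_i\ge t_i$. Inequality (8) follows from $w_i\le2t_i$. For (9), we have $w_i\le\frac32t_i$ when $t_i\le\frac12$, and the at most one larger task of $O_j$ has $w_i\le\frac32t_i+\frac14$. For (10), apply (3) to $(O_j\cup O_l)\setminus U$.

We call a set of load at most 1 loose, tight or safe as if it were a workstation. Its threshold is taken to be its largest short time, or 0 if it has no short task.

*Splitting.* A tight piece can be split into two consecutive safe workstations, at least one of them loose. To see this, order the piece topologically, and let $i$ be the task at which the cumulative load first exceeds $1/2$. The parts before and after $i$ each have load at most $1/2$. Attach $i$ to the lighter part.

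The heavier part is loose, and hence safe. The workstation containing $i$ has idle time at least the load of the heavier part, and so at least the time of any task in the lighter part. If $i$ itself is short, this idle time is also at least $1/2-\delta\ge t_i$. This workstation is therefore safe as well.

*Blocks.* Starting from a given piece, let $G$ be the union of the longest run of consecutive pieces with total load at most 1. Form a *block* of workstations as follows.

1. If $G$ is loose, or no piece follows it, the block is $G$ alone.
2. If $G$ is tight and the next piece is loose, the block is $G,G'$. Here $G'$ is the union of the longest run of following pieces whose union is loose.
3. If $G$ and the next piece are both tight, the block is $G$ followed by the two workstations obtained by splitting that piece.

The next block starts at the first unused piece.

**Lemma 3.** *At most $k$ consecutive blocks form a regular balance, which remains regular if loose workstations are appended. If the blocks use the pieces $R_j$, $j\in K$, their number of workstations is at most*

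$$\min\Big(\tfrac32|K|,\ \ 28+\sum_{j\in K}(\rho-e_j)\Big).$$

*Proof.* Every block contains a loose workstation, except possibly a last block consisting of $G$ alone. A run of tight workstations therefore has at most three members, in this order: the second half of a split piece, a set $G$, and the first half of a split piece. The halves are safe, so the balance is regular. The bound $\frac32|K|$ is clear from the three block types.

Consider a block that uses the pieces $R_a,\ldots,R_{b-1}$ and is followed by a piece $R_b$. We claim that its number of workstations is at most $\Psi+24\delta$, where

$$\Psi=\sum_{j=a}^{b-1}(\eta+u_j)-\kappa u_a+\kappa u_b .$$

*Type 1.* If $G$ is a single piece, then $\ell_a+\ell_b>1$. By (10) and (6),

$$\Psi\ge\eta+\kappa(u_a+u_b)\ge1.$$

Otherwise, let $x=t(G)-\ell_a$, so that $\ell_a+\ell_b>1-x$. Apply (9) to $R_a$ and $R_b$, and (7) to the other pieces. Then

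$$\Psi\ge2\eta+x+\kappa\left(2H-2-\tfrac32x\right)\ge2\eta+2\kappa H-2\kappa=2-2\kappa>1.$$

*The tight set $G$ in types 2 and 3.* Let $G$ consist of $g$ pieces, and put $\Phi=\sum_{j=a}^{a+g-1}(\eta+u_j)-\kappa u_a$. We show that

$$\Phi\ge3-\rho-12\delta.\tag{11}$$

If $g=1$, then $u_a\ge H-12\delta$ by (8), and (6) gives (11). If $g\ge2$, then (9) gives

$$\Phi\ge g\eta+(1-\kappa)\sum_{j=a}^{a+g-1}u_j\ge g\left[\eta-(1-\kappa)\left(\tfrac74-H\right)\right]+(1-\kappa)\left(\tfrac32-9\delta\right).$$

This is at least $2(0.2-0.54\cdot0.06)+0.78-9\delta>1.11-9\delta$, which again gives (11).

*Type 2.* Let $x=t(G')$. Maximality of $G'$ gives $x+\ell_b>1-6\delta$. By (7), (8) and (6),

$$\Psi-\Phi\ge\eta+x+\kappa(H-2x-12\delta)\ge1-6\delta .$$

With (11), we obtain $\Psi\ge2-18\delta$.

*Type 3.* By (8), the split piece has $\eta+u_{b-1}\ge\rho-12\delta$. With (11), we obtain $\Psi\ge3-24\delta$.

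This proves the claim. When we sum it over the blocks, the terms in $\kappa$ telescope to at most $\kappa H<1$, and the errors total at most $24\delta k=24$. A last block that is followed by no piece adds at most 3 workstations. The second bound follows. ∎

### 4.2. Proof of Theorem 2

We construct a path of SPP in rounds. At the start of a round, the current state $U$ is contained in $O_a\cup\dots\cup O_{m^*}$, where $a$ is the first index not yet used. Initially $U=V$ and $a=1$. We stop when $U=\emptyset$.

Form $k$ blocks starting at $R_a$, or fewer if the pieces run out. Let $K$ be the set of indices used, $I$ the union of the corresponding pieces, and $X$ the set of long tasks of $I$. The blocks have at most $3k$ workstations, so $|X|\le3k^2$.

The set $U\setminus I$ is closed under successors. Hence $U'=\mathrm{core}(U\setminus X)$ is contained in $U\setminus I$, and $J=U\setminus U'$ consists of $I$ and some further short tasks.

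Append the tasks of $J\setminus I$ to the blocks, in topological order, using new workstations filled up to load at most $1-6\delta$. Each of these except the last has load above $1-7\delta$. As $k\ge28$, their number is at most

$$1+\frac{1-\delta}{1-7\delta}\,w(J\setminus I)\le1+(1+8\delta)\,w(J\setminus I).$$

By Lemma 3 we have a regular balance of $J$, with at most $n+3k$ workstations. Those after the first $3k$ are loose, so their thresholds may be raised to $\delta$. The data of this balance are thus among the choices in Figure 1. By Lemma 1, that choice produces an arc to a state $U''$, from which the next round starts.

Let $D=U\setminus(I\cup U'')$. By Lemmas 2 and 3, the arc has length at most

$$29+\sum_{j\in K}(\rho-e_j)+(1+8\delta)\,w(D).\tag{12}$$

For each $j$, take $e_j$ as defined in the round that uses index $j$. If no round uses it, put $e_j=w(O_j)$. In both cases, $e_j$ is the weight of the tasks of $O_j$ that fall in one of the sets $D$. These sets therefore have total weight $\sum_je_j\le Hm^*$.

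Each round except the last uses at least $k$ indices, so there are at most $\delta m^*+1$ rounds. Sum (12) over the rounds, noting that $\rho-e_j\ge0$ for unused indices. The path has length at most

$$29(\delta m^*+1)+\rho m^*+8\delta Hm^*\le(\rho+43\delta)m^*+29.$$

If $m^*>k$, this is at most $(\rho+72\delta)m^*$. If $m^*\le k$, the first round uses every piece, and Lemma 3 bounds the length by $\frac32m^*$. Taking $H$ close to $h_\infty$ and $k$ large proves the theorem for SALBP-1.

For the rate version, fix $\gamma>0$ and put $C=\min(ct_{max},t_{sum})$. Run SPP with cycle time $C$ and with each cycle time $t_{max}(1+\gamma)^i\le C$, $i\ge0$. There are $O(1+\gamma^{-1}\log n)$ runs. Add empty workstations where needed to reach $m_{min}$, and keep the line of least capacity.

Let an optimal line have $\bar m$ workstations and cycle time $\bar c$. One run uses a cycle time in $[\bar c,(1+\gamma)\bar c]$. It yields at most $(\rho+72\delta)\bar m$ workstations, even after padding, because $\bar m\ge m_{min}$. Hence $Z\le(1+\gamma)(\rho+72\delta)Z^*$, and a small $\gamma$ completes the proof. ∎

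### 4.3. Limits of polynomial-time procedures

We use one published lemma and one hypothesis.

**Hypergraph bisection** (Manurangsi, 2017, Lemma 4). Assume the Small Set Expansion Hypothesis. For every $\gamma>0$, given a hypergraph with $N$ hyperedges, it is NP-hard to distinguish these cases:

- *Yes:* the vertices split into two halves, each containing at least $(1/2-\gamma)N$ hyperedges.
- *No:* every set of at most half the vertices contains at most $\gamma N$ hyperedges.

**Layered graph hypothesis** (Bazzi and Norouzi-Fard, 2015, Hypothesis 5). Let $\gamma>0$ and integers $d,Q>1$ be fixed. A graph has layers $V_1,\ldots,V_d$ of $N$ vertices each, with edges only between consecutive layers. The hypothesis states that it is NP-hard to distinguish these cases:

- *Yes:* each $V_i$ splits into parts $V_{i,0},\ldots,V_{i,Q-1}$ of size at least $(1-\gamma)N/Q$, with no edge between $V_{i-1,j}$ and $V_{i,j'}$ when $j'<j$.
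- *No:* any two sets of at least $\gamma N$ vertices, taken from consecutive layers, are joined by an edge.

**Theorem 3.** *Let $\varepsilon>0$ and suppose that* P ≠ NP.

*(a) Under the Small Set Expansion Hypothesis, the range version with $m_{min}=m_{max}$, that is, SALBP-2, has no polynomial-time procedure with ratio $2-\varepsilon$.*

*(b) Under the layered graph hypothesis, neither SALBP-1 nor the rate version has a polynomial-time procedure with ratio $h_\infty-\varepsilon$.*

*Proof.* (a) Fix an integer $q\ge1$ and put $\gamma=1/(14q)$. Replicate the hyperedges so that $N/2$ and $\gamma N$ are integers. For each hyperedge $e$, create tasks $\alpha_e$ and $\beta_e$ of time 1, and a task $s_e$ of time $1/q$. Whenever $e$ and $f$ intersect, let $\alpha_e$ precede $s_f$ and let $s_f$ precede $\beta_e$. Take $m=2N+2\gamma N$.

In the Yes case, choose families $\mathcal E_0$ and $\mathcal E_1$ of $(1/2-\gamma)N$ hyperedges, one inside each half. Give the $\alpha$-tasks the first $N$ workstations, with $\mathcal E_1$ last. Give the $\beta$-tasks the last $N$ workstations, with $\mathcal E_0$ first. Place the $s$-tasks one per workstation:

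- those of $\mathcal E_0$ beside the $\alpha$-tasks of $\mathcal E_1$;
- those of $\mathcal E_1$ beside the $\beta$-tasks of $\mathcal E_0$;
- the others in the $2\gamma N$ middle workstations.

This is a balance with $ct=1+1/q$.

In the No case, suppose that $ct<2$. No workstation holds two unit tasks, so exactly $2\gamma N$ workstations hold none. Let $p$ be the earliest workstation of the last $\gamma N+1$ $\alpha$-tasks. Let $p'$ be the latest workstation of the first $\gamma N+1$ $\beta$-tasks.

Any $\gamma N+1$ hyperedges cover more than half the vertices, so at most $\gamma N$ hyperedges miss their union. Thus at least $(1-2\gamma)N$ $s$-tasks lie in workstations $p,\ldots,p'$. There are at most $2(\gamma N+1)+2\gamma N\le6\gamma N$ such workstations, and each holds fewer than $2q$ $s$-tasks. Hence $1<(12q+2)\gamma\le1$, a contradiction. The gap $2/(1+1/q)$ tends to 2 as $q$ grows.

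(b) We follow the pipelining reduction of Bazzi and Norouzi-Fard (2015). Make each vertex of $V_i$ a task of time $1/(\pi_i+1)+1/(d\pi_{d+1})$, and direct the edges towards higher layers. The cycle time is 1. Since $\sum_{i\le d}1/(\pi_i+1)=1-1/\pi_{d+1}$, a workstation can hold one task from every layer. It can hold at most $\pi_i$ tasks from $V_i$.

In the Yes case, each part has at most $(1/Q+\gamma)N$ vertices. Use $Q+d-1$ consecutive groups of $\lceil(1/Q+\gamma)N\rceil$ workstations, and spread $V_{i,j}$ over group $i+j$, one task per workstation. Every arc leads to a later group, so this is a balance.

In the No case, take any balance. Let $p_i$ be the first workstation by which at least $\gamma N$ tasks of $V_i$ are assigned. Let $p_i'$ be the first one after which fewer than $\gamma N$ of them remain. The No condition gives $p'_{i-1}\le p_i$. Workstations $p_i,\ldots,p_i'$ contain at least $(1-2\gamma)N$ tasks of $V_i$. The balance therefore has at least

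$$(1-2\gamma)N\sum_{i\le d}\frac1{\pi_i}-d$$

workstations.

Choose $d$ large, then $Q$ large, then $\gamma$ small. Instances with bounded $N$ can be solved directly, and for large $N$ the gap exceeds $h_\infty-\varepsilon$. For the rate version, take $m_{min}=ct_{max}=1$ and add an isolated task of time 1, which forces $Z=m$. ∎

## 5. Conclusions and future research

In the range version of SALBP-E, cutting one task order achieves the best worst-case guarantee that the standard lower bound can certify. The resulting line can also serve as an initial solution for the iterative procedure of Corominas et al. (2016). In the rate version and in SALBP-1, the factor 2 can be lowered to $1.898$ with no increase of the permitted cycle time.

The exponent of SPP is very large, and a practical procedure with ratio below 2 remains to be found. The best possible ratio for SALBP-1 is also open. If P ≠ NP, it lies between $3/2$ and $(4+h_\infty)/3$, and under the layered graph hypothesis it is at least $h_\infty$.

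## References

Baybars, I. (1986). A survey of exact algorithms for the simple assembly line balancing problem. *Management Science*, 32, 909–932.

Bazzi, A. and Norouzi-Fard, A. (2015). Towards tight lower bounds for scheduling problems. arXiv:1507.01906.

Corominas, A., García-Villoria, A. and Pastor, R. (2016). Improving the resolution of the simple assembly line balancing problem type E. *SORT*, 40, 227–242.

Esmaeilbeigi, R., Naderi, B. and Charkhgard, P. (2015). The type E simple assembly line balancing problem: A mixed integer linear programming formulation. *Computers & Operations Research*, 64, 168–177.

Graham, R.L. (1966). Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45, 1563–1581.

Held, M., Karp, R.M. and Shareshian, R. (1963). Assembly-line balancing: Dynamic programming with precedence constraints. *Operations Research*, 11, 442–459.

Hochbaum, D.S. and Shmoys, D.B. (1987). Using dual approximation algorithms for scheduling problems: Theoretical and practical results. *Journal of the ACM*, 34, 144–162.

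Jansen, K. and Ohnesorge, F. (2026). The approximation threshold for moldable precedence scheduling. arXiv:2612.48269.

Klein, M. (1963). On assembly line balancing. *Operations Research*, 11, 274–281.

Lee, C.C. and Lee, D.T. (1985). A simple on-line bin-packing algorithm. *Journal of the ACM*, 32, 562–572.

Manurangsi, P. (2017). Inapproximability of maximum biclique problems, minimum k-cut and densest at-least-k-subgraph from the Small Set Expansion Hypothesis. arXiv:1705.03581.

Plans, J. and Corominas, A. (1999). Modelling and solving the SALBP-E problem. *Proceedings of the 1999 IEEE International Symposium on Assembly and Task Planning*, 356–360.

Queyranne, M. (1985). Bounds for assembly line balancing heuristics. *Operations Research*, 33, 1353–1359.

Wee, T.S. and Magazine, M.J. (1982). Assembly line balancing as generalized bin packing. *Operations Research Letters*, 1, 56–58.

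Wei, N.C. and Chao, I.M. (2011). A solution procedure for type E simple assembly line balancing problem. *Computers & Industrial Engineering*, 61, 824–830.
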